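# Loss of Smoothness and the Limits of the Oracle Property in Multivariate Varying-Coefficient Models with a Very Large Number of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the reduced multivariate varying-coefficient model, $s$ of $p$ covariates act on $q$ responses through a few shared principal functions of smoothness $d$. He, Lian, Ma and Huang (2017) showed that a local minimizer of their penalized criterion converges as if the relevant covariates were known. We determine how large $p$ can be for any estimator to do so. We assume a uniform index, i.i.d. bounded covariates with a bounded density, standard Gaussian errors, a fixed number of principal functions with a sufficiently large Hölder constant, and $s\to\infty$ with $s=o(n)$. Let $s\log(p/s)\sim\gamma\ell n\log n$, where $\gamma>0$ and $\ell$ is an explicit function of $d$ and the Hölder constant. If $sq\ge n^{2d}$, the minimax squared error per coefficient function is $n^{-\min\{1,\,2(d-\gamma)_+\}+o(1)}$. The search for the relevant covariates thus costs $\gamma$ derivatives, however many responses are recorded. The oracle rate is lost at $\gamma=d-1/2$ and consistency at $\gamma=d$. We also obtain the exponent for fewer responses and, with one principal function, for $s$ proportional to $n$. The upper bounds use exhaustive search.

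**Keywords:** Minimax lower bound; Oracle property; Ultra-high dimension

**Short title:** Limits of the Oracle Property

## 1 Introduction

Studies of gene and environment interaction record many phenotypes and a very large number of genetic markers on a moderate number of subjects. For such data, He et al. (2017) proposed the reduced multivariate varying-coefficient model (reduced MVCM)

$$Y_i=F(T_i)X_i+E_i,\qquad F(t)=D^1\beta_1(t)+\cdots+D^r\beta_r(t),\qquad i=1,\dots,n.\tag{1}$$

Here $Y_i\in\mathbb R^q$, $X_i\in\mathbb R^p$, and $T_i\in[0,1]$ is the environmental index. The $D^\nu$ are $q\times p$ loading matrices, and the $\beta_\nu$ are unknown orthonormal functions of smoothness $d$. Jiang et al. (2013) studied a single-response version. The set $S$ of nonzero columns of $F$, called the support, has at most $s$ elements. We measure error per coefficient function:

$$\mathcal L(\widehat F,F)=\frac1{sq}\int_0^1\|\widehat F(t)-F(t)\|^2\,dt,$$

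where $\|\cdot\|$ is the Frobenius or Euclidean norm.

Theorem 2 of He et al. (2017) gives conditions, including $d>1/2$, under which their penalized spline criterion has a local minimizer that selects $S$. For fixed $r$, optimizing their error bound over the spline dimension gives the oracle rate

$$R_n^o=n^{-1}+(nsq)^{-2d/(2d+1)}.\tag{2}$$

When $sq$ is large the second term is negligible, so the principal functions appear to cost nothing. Remark 1 of that paper leaves open whether its algorithm reaches the good local minimizer. We ask for which $p$ *any* function of the data can attain (2).

Under the conditions of Section 2.3, the answer depends on

$$\gamma=\lim\frac{s\log(p/s)}{(\ell n-s)\log n},\tag{3}$$

where $\ell$ is the least possible measure of the set on which a principal function is nonzero. For $0<\gamma<\infty$, the minimax rate is, up to a factor $n^{o(1)}$,

$$\frac1n+\min\Big\{1,\ \Big(\frac1{sq}+\frac1{n^{2d}}\Big)n^{2\gamma}\Big\}.\tag{4}$$

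This has three consequences.

i. The costs of selection and smoothing multiply. Their product $n^{-2(d-\gamma)}$ does not decrease with $q$. It can happen that knowing either the support or the principal functions gives the rate $1/n$, while knowing neither rules out consistency.

ii. The Hölder constant enters the exponent of the rate, through $\ell$.

iii. For $d>1/2$, $sq\ge n^{2d}$ and $s=o(n)$, the boundary of the oracle rate is $s\log(p/s)\sim(d-\tfrac12)\,\ell\,n\log n$.

The reason is that all responses are observed at the same $n$ index values. A principal function can move by about $n^{-d}$ at each of these values separately, and averaging over responses does not remove this uncertainty. Each subject therefore carries at most about $d\log n$ nats of information on the support. In the worst case only $\ell n$ subjects carry any, and $s$ of them are used up by the loadings.

Existing minimax bounds for sparse nonparametric models typically add a selection term to a smoothing term. See Raskutti et al. (2012) for additive models, and Klopp and Pensky (2015) and Ghosh et al. (2025) for varying-coefficient models. Those results do not determine the integrated risk when $s\log(p/s)\gg n$. The closest work in that regime concerns linear regression. Verzelen (2012) showed that the risk grows like the noise variance times $\exp\{Cs\log(p/s)/n\}$, without determining $C$. Jin et al. (2011) and Reeves et al. (2019) expressed sharp recovery thresholds through the capacity of a Gaussian channel. These barriers come from the noise and disappear with it, whereas the barrier $n^{-2(d-\gamma)}$ does not. A discretization error of order $n^{-2d}$, without amplification, is familiar from functional data with a common design (Cai and Yuan, 2011).

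Section 2 gives the parameter space, the estimator and the main results. Section 3 presents three examples, and Section 4 concludes. Proofs are in the Appendices.

## 2 Method

### 2.1 Parameter Space

Fix $r\ge1$ and $d,L,B>0$. Let $m$ be the largest integer strictly below $d$, and put $\alpha=d-m$. For a scalar, vector or matrix function $h$ on $[0,1]$, write

$$\|h\|_2^2=\int_0^1\|h(t)\|^2dt,\qquad [h]_d=\sup_{t\ne u}\frac{\|h^{(m)}(t)-h^{(m)}(u)\|}{|t-u|^\alpha}.$$

Let $\mathcal B$ be the set of $\beta=(\beta_1,\dots,\beta_r)^{\mathrm T}$ with $\int\beta\beta^{\mathrm T}=I_r$ and $[\beta]_d\le L$. Let $\mathcal F$ be the set of $F$ of the form (1) with $\beta\in\mathcal B$, at most $s$ nonzero columns, and every entry of $L_2$ norm at most $B$. These are Conditions (C4) and (C5) of He et al. (2017), with the Hölder bound written so that it is invariant to rotations of $\beta$. We omit the intercept.

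For variable selection, let $\mathcal F(\rho)\subset\mathcal F$ be the subclass in which each nonzero column satisfies $\|F_j\|_2^2\ge\rho B^2q$.

Every linear combination of the $\beta_\nu$ is a multiple of an element of

$$\mathcal G=\{g:\ \|g\|_2=1,\ [g]_d\le L\},$$

which is compact in the supremum norm. Put $c_d=d(d-1)\cdots(d-m+1)$, with $c_d=1$ when $m=0$, and define

$$\ell=\big\{(2d+1)c_d^2/L^2\big\}^{1/(2d+1)}.\tag{5}$$

**Lemma 1.** *If $\ell<1$, the minimum over $g\in\mathcal G$ of the Lebesgue measure of $\{g\ne0\}$ is $\ell$.*

### 2.2 Estimation Algorithm

The following estimator shows that the lower bounds are sharp. It is not intended for computation. Put

$$v_n=n^{-2d}+(sq)^{-1},\qquad \tau^2=sq\,v_n.$$

Let $\mathcal N\subset\mathcal B$ be an $n^{-d}$-net in the supremum norm with $\log|\mathcal N|=O(n)$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Let $\phi$ be the vector of $L_2$-normalized indicators of a fixed partition of $[0,1]$, fine enough that $\|\int g\phi\|\ge1/2$ for all $g\in\mathcal G$.

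For a small $\delta>0$, split the subjects into $I_1,I_2,I_3$ with

$$|I_1|=\lceil(rs+\delta n)/(\ell-\delta)\rceil,\qquad |I_3|=\lfloor\delta n\rfloor.$$

Write $X_{I,S'}=(X_{ij})_{i\in I,j\in S'}$, and let $\|\cdot\|_{op}$ denote the operator norm.

**Algorithm 1.** The inputs are the data, $s,r,d,L,B,\delta$, a large constant $C_0$ and, for step 5, $\rho$.

1. For $i\in I_1$, draw independent $\xi_i\sim N(0,I_q)$ and set $Y_i^\pm=Y_i\pm\xi_i$. Let $\Pi$ be the orthogonal projection onto the span of the $Y_i^-$.

2. For each $S'$ of size $s$ and each $\beta'\in\mathcal N$, regress $\Pi Y_i^+$ on $\beta'(T_i)\otimes X_{i,S'}$ over $I_1$ by minimum-norm least squares. Call the fitted coefficient function $F'$ a *candidate*.

3. Form the $q\times|I_2|$ matrix $\mathrm{Res}(F')$ with columns $\Pi Y_i-F'(T_i)X_i$, $i\in I_2$. Retain $F'$ if
$$\|F'\|_2\le2B\sqrt{sq},\qquad\|X_{I_2,S'}\|_{op}\le C_0\sqrt n,\qquad\|\mathrm{Res}(F')\|_{op}\le C_0\tau\sqrt n.$$

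4. Let $\widehat F$ minimize $\|\mathrm{Res}(F')\|$ among retained candidates. If there are none, set $\widehat F=0$.

5. Set $\widehat S=\{j:\|\widehat\Theta_j\|>B\sqrt{q\rho}/4\}$, where
$$\widehat\Theta_j=\int\widehat F_j\phi^{\mathrm T}+\frac1{|I_3|}\sum_{i\in I_3}\{Y_i-\widehat F(T_i)X_i\}X_{ij}\phi(T_i)^{\mathrm T}.$$

Step 1 uses the standard device of splitting Gaussian noise into two independent copies; see, for example, Rasines and Young (2023).

### 2.3 Asymptotic Analysis

The observations are i.i.d. The numbers $p,q,s$ may vary with $n$, and $q\ge1$ is unrestricted. We use the following conditions.

**(A1)** $T$ is uniform on $[0,1]$, and $E\sim N(0,I_q)$ is independent of $(T,X)$.

**(A2)** $X$ is independent of $T$. Its entries are i.i.d. from a fixed distribution with mean zero, variance one, bounded support and bounded density.

**(A3)** $\ell<1$. If $r\ge2$, then $L\ge L_0(d,r)$, a constant specified in Appendix A.

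**(A4)** $s\to\infty$ and $\limsup s/n<\ell$. If $r\ge2$, then $s=o(n)$. The limit (3) exists and $0<\gamma<\infty$.

The main lower bounds also hold under a much weaker design condition.

**(A2′)** The entries of $X$ are uniformly bounded. For each $\delta\in(0,1)$, with probability tending to one, $\min_i\sum_{j\le\delta s}X_{ij}^2\ge s\,n^{-\delta}$.

This allows discrete covariates that depend on each other and on $T$. Every design with entries $\pm1$ satisfies it.

**Theorem 1** (Lower bounds). *Assume (A1)–(A4). Fix $\epsilon>0$ and put $\mu_n^2=\min(1,v_nn^{2\gamma-\epsilon})$. There is $c>0$ such that, with infima over all possibly randomized procedures,*

i. $\displaystyle\inf_{\widetilde F}\sup_{F\in\mathcal F(\mu_n^2/5)}\mathbb P\{\mathcal L(\widetilde F,F)\ge c\mu_n^2\}\to1$;

ii. $\displaystyle\inf_{\widetilde S}\sup_{F\in\mathcal F(\mu_n^2/5)}\mathbb P(\widetilde S\ne S)\to1$;

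iii. $\displaystyle\inf_{\widetilde F}\sup_{F\in\mathcal F}\mathbb P\{\mathcal L(\widetilde F,F)\ge n^{-1-\epsilon}\}\to1$.

*If $s=o(n)$, parts i and ii hold with (A2′) in place of (A2).*

**Theorem 2** (Upper bounds). *Assume (A1)–(A4). Fix $\epsilon>0$ and put $R_n=n^{-1}+v_nn^{2\gamma+\epsilon}$. There are constants $\delta,C_0,C$ for which Algorithm 1 satisfies:*

i. $\sup_{F\in\mathcal F}\mathbb P\{\mathcal L(\widehat F,F)>CR_n\}\to0$;

ii. *if $\rho/(R_n\log^2n)\to\infty$, then* $\sup_{F\in\mathcal F(\rho)}\mathbb P(\widehat S\ne S)\to0$.

*If $S$ is known, part i holds for a modified estimator with $\gamma$ replaced by $0$ in $R_n$. If $\beta$ is known, it holds for a modified estimator with $v_n$ replaced by $(sq)^{-1}$.*

**Corollary 1.** *Assume (A1)–(A4) and $\log(sq)/(2\log n)\to b\in[0,\infty]$. Put $d_*=\min(d,b)$.*

i. *The minimax rate in probability over $\mathcal F$ is $n^{-\min\{1,\,2(d_*-\gamma)_+\}+o(1)}$.*

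ii. *Uniformly consistent estimation over $\mathcal F$ is possible if $\gamma<d_*$ and impossible if $\gamma>d_*$. The same is true of selection over $\mathcal F(\rho)$ for fixed $0<\rho\le1/5$.*

iii. *The oracle rate (2) is attainable uniformly over $\mathcal F$, up to a constant, if $\gamma<d_*-1/2$. It is not attainable if $\gamma>d_*-1/2$.*

The corollary follows from the theorems and $v_n=n^{-2d_*+o(1)}$. For part i with $\gamma\ge d_*$, the upper bound is given by the zero estimator. For the negative half of part iii, note that $R_n^o\le n^{-1}+v_n$, and that both terms are $o(\mu_n^2)$ when $\epsilon$ is small.

**Remark 1.** In the proof of Theorem 1, parts i and ii, the only active principal function lies within $O(n^{-d})$ of a known function in the supremum norm. Prior knowledge of that accuracy therefore does not weaken these bounds.

## 3 Examples

**Example 1: either oracle suffices, but one is needed.** Let $r=1$, $1/2<d<\gamma$, $s=\lceil n^{1/3}\rceil$ and $q=\lceil n^{2\gamma+2}\rceil$. By Theorem 2, the loss $O_P(1/n)$ is attainable if the support is known, and also if the principal function is known. If neither is known, Theorem 1 shows that the minimax loss stays bounded away from zero.

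The least favorable parameters here satisfy the hypotheses of Theorem 2 of He et al. (2017). To match their convention of a relevant intercept, replace the first covariate by $1$. Condition (A2′) still holds, and that covariate is relevant in our construction. Take a spline dimension $K\asymp n^a$ with $1/(6d)<a<1/3$. Then $Ks^2\log(Ks)=o(n)$. Since $\log p\asymp n^{2/3}\log n$,

$$\frac{Kq\log(Kpq)}n+\frac{K+sq}n+\frac{sq}{K^{2d}}=o(q),\qquad \min_{j\in S}\|F_j\|_2^2\ge B^2q/5,$$

so their condition (29) holds for a suitable penalty. Nevertheless, for every selector there is a sequence of these parameters along which it fails with probability tending to one. Hence no algorithm can close the gap in their Remark 1 under those hypotheses alone.

**Example 2: polynomially many covariates.** Assume (A1)–(A3) with $r=1$. Let $p=\lceil s^{1+a}\rceil$ for some $a>0$, let $q\ge s^{2d}$, and suppose $n/s\to\kappa\in(0,\infty)$. If $\kappa\ell>1$, then $\gamma=a/(\kappa\ell-1)$. Consistent estimation, and consistent selection over $\mathcal F(1/5)$, are therefore possible above, and impossible below,

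$$\kappa^*=\frac1\ell\Big(1+\frac ad\Big).$$

The case $\kappa\ell\le1$ follows because fewer subjects cannot help. For a Lipschitz principal function, $\kappa^*=(1+a)(L^2/3)^{1/3}$. By comparison, $s+1$ noiseless observations from a continuous design almost surely determine a given $s$-sparse linear model, whatever $p$ is.

**Example 3: the unreduced model.** Assume (A1)–(A4) with $s=o(n)$. Drop the shared functions, and require only sparsity together with $\|f\|_2\le B$ and $[f]_d\le BL$ for each entry $f$ of $F$. For every $L'>L$, this class contains the reduced class with $r=1$ and constants $(L',BL/L')$. By (5), the value of (3) for that class is $\gamma(L'/L)^{2/(2d+1)}$, which exceeds $d$ for large $L'$. The unreduced class therefore admits no uniformly consistent estimator for any $\gamma>0$. The reduced class admits one for all $\gamma<d_*$.

## 4 Conclusion

We have found the exponent of the minimax rate, and the boundaries for consistency and for the oracle rate, when $s\log(p/s)$ is of order $n\log n$. Additional responses move these boundaries only until $sq$ reaches $n^{2d}$. Beyond that point, the boundaries are set by the smoothness and the Hölder constant of the principal functions.

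We have not determined subpolynomial factors, the behavior exactly on the boundaries, or the threshold for $r\ge2$ with $s\asymp n$. The upper bounds require independent continuous covariates, Gaussian errors and known class parameters. We make no claim about polynomial-time attainability.

## Appendix A: Proofs of Lemma 1 and Theorem 1

Constants $c,C$ may change from line to line. They may depend on $\delta$, $\epsilon$ and the fixed quantities in the conditions, but not on $n$ or $F$. Put $n_*=\ell n-s$, so that $\liminf n_*/n>0$. We use three known facts.

**(P1)** If $\xi$ has independent coordinates with densities at most $M$ and $\|u\|=1$, then $u^{\mathrm T}\xi$ has density at most $\sqrt2M$ (Rudelson and Vershynin, 2015, Theorem 1.2).

**(P2)** If $\xi$ has independent, centered, uniformly bounded coordinates of variance one, then for any fixed matrix $G$,
$$\mathbb P\big(\big|\|G\xi\|-\|G\|\big|>x\big)\le2\exp(-cx^2/\|G\|_{op}^2)$$
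(Rudelson and Vershynin, 2013, Theorem 2.1).

**(P3)** A $k\times l$ matrix with independent, centered, uniformly sub-Gaussian entries has operator norm at most $C\sqrt{k+l}$ with probability at least $1-2e^{-k-l}$ (Vershynin, 2018, Theorem 4.4.5).

*Proof of Lemma 1.* Let $g\in\mathcal G$, and suppose that $\{g\ne0\}$ has measure $x<1$. Let $Z$ be the set of accumulation points of zeros of $g$. It is closed and has measure $1-x$. By Rolle's theorem, $g,\dots,g^{(m)}$ vanish on $Z$. Integrating the Hölder bound $m$ times gives $|g(t)|\le L\,\mathrm{dist}(t,Z)^d/c_d$.

Each component of $[0,1]\setminus Z$ has an endpoint in $Z$. If their lengths are $h_k$, then

$$1=\|g\|_2^2\le\sum_k(h_k/\ell)^{2d+1}\le(x/\ell)^{2d+1}.$$

Equality holds for $g(t)=L(\ell-t)_+^d/c_d$. ∎

*Proof of Theorem 1.* We may assume $\epsilon<\gamma$. Write $\mu=\mu_n$, so that $\mu^2\ge v_n$ for large $n$.

Condition (A2) implies (A2′). Indeed, with $k=\lfloor\delta s\rfloor\to\infty$, the density bound and the volume of a $k$-dimensional ball give

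$$\mathbb P\Big(\sum_{j\le k}X_{ij}^2<sn^{-\delta}\Big)\le(Cn^{-\delta/2})^k=o(1/n).$$

**Step 1: the prior.** Fix a small $\delta>0$ and put $\ell'=\ell+\delta<1$. Let $g_0$ be the positive multiple of $(\ell'-t)_+^d$ with $\|g_0\|_2=1$. Then $[g_0]_d=L(\ell/\ell')^{d+1/2}<L$.

Put $\psi(x)=\{x(1-x)\}_+^{m+1}$, $N_1=\lceil n\log n\rceil$ and $N_2=n^3$. Define

$$g(t)=g_0(t)+c_1\sum_{a=1}^2N_a^{-d}\sum_{k=0}^{N_a-1}\omega_{ak}\,\psi(N_at/\ell'-k),$$

where the $\omega_{ak}$ are independent and uniform on $[-1,1]$. In each of the two layers the bumps occupy disjoint cells. Hence $[g-g_0]_d\le Cc_1$ and $\|g-g_0\|_\infty\le Cn^{-d}$. For small $c_1$ and large $n$, it follows that $\beta_1=g/\|g\|_2\in\mathcal G$.

If $r\ge2$, append a fixed vector $\chi$ of $r-1$ smooth orthonormal functions that vanish on $[0,3/4]$. Choose $L_0$ so that $L\ge L_0$ implies $\ell<1/4$ and $[\chi]_d^2\le\min(1,4^\alpha-1)L^2$, and take $\ell'<1/4$. For $t\le1/4$ and $u\ge3/4$,

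$$\|\beta^{(m)}(t)-\beta^{(m)}(u)\|^2\le(L^2+[\chi]_d^2)\{(u-t)/2\}^{2\alpha}\le L^2(u-t)^{2\alpha}.$$

For any other pair $t<u$, only one of $\beta_1$ and $\chi$ varies. Thus $\beta\in\mathcal B$.

Let $s_0=\lfloor\delta s\rfloor$ and $s_1=s-s_0$. Draw $S_1$ uniformly among subsets of $\{s_0+1,\dots,p\}$ of size $s_1$. Draw independent $\theta_j$ uniformly from $\{B/2\le|x|\le3B/4\}$. Give every response the same coefficient functions:

$$f_j=\theta_jg\quad(j\le s_0),\qquad f_j=\mu\theta_jg\quad(j\in S_1),\qquad f_j=0\quad\text{otherwise}.$$

Since $\|g\|_2\to1$ uniformly, this prior is supported on $\mathcal F(\mu^2/5)$ for large $n$.

The average response of subject $i$ is

$$y_i=g(T_i)\Xi_i+q^{-1/2}e_i,\qquad \Xi_i=Z_i+\mu\sum_{j\in S_1}\theta_jX_{ij},\qquad Z_i=\sum_{j\le s_0}\theta_jX_{ij},$$

with $e_i\sim N(0,1)$. Let $I=\{i:T_i<\ell'\}$ and $y=(y_i)_{i\in I}$. The rest of the response data is independent noise. We give the statistician $\mathcal D=(T,X,\theta_1,\dots,\theta_{s_0})$, which is independent of $S_1$.

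**Step 2: a private perturbation for each subject.** Call $i\in I$ *regular* if $T_i$ is the only index value in its first-layer cell and its relative distance from both ends of that cell is at least $1/\log n$. The expected number of other subjects in $I$ is $O(n/\log n)$. With probability tending to one, every $i\in I$ is alone in its second-layer cell, at relative distance at least $n^{-2}$ from the ends.

Assign to each regular subject the $\omega$ of its first-layer cell, and to each other subject the $\omega$ of its second-layer cell. This *private variable* affects no other subject. Its coefficient $a_i$ in $g(T_i)$ is at least $cn^{-d}(\log n)^{-d-m-1}$ for regular subjects, and at least $n^{-C}$ for all. Therefore

$$\sum_{i\in I}\log_+(n^{-d}/a_i)=o_P(n\log n).\tag{A.1}$$

**Step 3: the likelihood ratio.** Let $\pi$ denote densities conditional on $(\mathcal D,S_1)$. Let $Q$ be the product over $i\in I$ of the $N\{g_0(T_i)Z_i,\,s\mu^2\}$ densities. It does not depend on $S_1$. The $\theta_j$ are independent and centered and the covariates are bounded, so $y_i-g_0(T_i)Z_i$ has second moment at most $Cs(\mu^2+v_n)\le Cs\mu^2$. Hence

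$$-\log Q(y)\le|I|\log(\mu\sqrt s)+O_P(n).\tag{A.2}$$

Under (A2), let $A$ consist of the first $s_1$ subjects with $T_i\le\ell$. They exist with probability tending to one. Under (A2′) with $s=o(n)$, let $A=\emptyset$. In either case $|I\setminus A|\le n_*+3\delta n$ with probability tending to one.

Factor $\pi(y)=\pi(y_A)\,\pi(y_{I\setminus A}\mid y_A)$. For random variables $z$ and $w$, we have $\mathbb E\{\pi(z)/\pi(z\mid w)\}\le1$. We may therefore condition each factor on further variables, at a cost of $O_P(1)$ in an upper bound for its logarithm.

For the first factor, with $A\ne\emptyset$, condition on all $\omega_{ak}$ and $e_i$. Then $y_A$ is an affine function of $\theta_{S_1}$, and $g(T_i)\ge c$ on $A$. Its density is at most $(C/\mu)^{s_1}/|\det X_{A,S_1}|$.

The absolute determinant is the product of the distances of successive rows from the span of the preceding rows. These distances have the form $\|P_k\xi\|$, $k=1,\dots,s_1$, where $P_k$ is a rank-$k$ projection independent of the row $\xi$. By (P1) and (P2), for $u\ge0$,

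$$\mathbb P(\|P_k\xi\|<e^{-u}\sqrt k/2)\le\min(C\sqrt k\,e^{-u},\,2e^{-ck})\le Ce^{-u/2}.$$

Thus $\mathbb E\log_+(\sqrt k/\|P_k\xi\|)\le C$, and $\log|\det X_{A,S_1}|\ge\frac12\log s_1!-O_P(s)$. It follows that

$$\log\pi(y_A)\le-|A|\log(\mu\sqrt s)+O_P(n).\tag{A.3}$$

For the second factor, condition on $\theta_{S_1}$, on $e_A$, and on all $\omega_{ak}$ except the private variables of $I\setminus A$. These determine $y_A$. The remaining $y_i$ are then independent, and each is a uniform variable plus a Gaussian variable. Its density is at most

$$\min\Big\{\frac1{a_i|\Xi_i|},\sqrt q\Big\}\le\sqrt{\frac2{sv_n}}\,\max\Big\{1,\frac{\sqrt s\,n^{-d}}{a_i|\Xi_i|}\Big\}.$$

On the design event in (A2′), applying (P1) to $\theta_1,\dots,\theta_{s_0}$ shows that $\log_+(\sqrt{sn^{-\delta}}/|\Xi_i|)$ has bounded expectation given the design. Together with (A.1), this yields

$$\log\pi(y_{I\setminus A}\mid y_A)\le-|I\setminus A|\log\sqrt{sv_n}+\tfrac\delta2n\log n+o_P(n\log n).\tag{A.4}$$

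Add (A.2)–(A.4) and use $1\le\mu/\sqrt{v_n}\le n^{\gamma-\epsilon/2}$. With probability tending to one,

$$\log\frac{\pi(y)}{Q(y)}\le J:=\{(\gamma-\epsilon/2)n_*+(3\gamma+1)\delta n\}\log n.\tag{A.5}$$

**Step 4: change of measure.** This step is the usual strong converse argument, as used for support recovery by Scarlett and Cevher (2017). Let $\widetilde S_1$ be any estimator of $S_1$ of size $s_1$. For a fixed value of $\widetilde S_1$, at most $2^s\{ep/(\delta s)\}^{\delta s}$ sets $S_1$ satisfy $|S_1\setminus\widetilde S_1|\le\delta s$. The prior is uniform on at least $(p/s)^{(1-\delta)s}$ sets. If $y$ is drawn from $Q$, then $\widetilde S_1$ is independent of $S_1$. Hence (A.5) gives

$$\mathbb P(|S_1\setminus\widetilde S_1|\le\delta s)\le o(1)+\exp\{J-(1-2\delta)s\log(p/s)+O(s)\}.$$

By (3), the right side tends to zero for small $\delta$. It does not depend on the estimator. This proves part ii.

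Given $\widetilde F$, let $\widetilde S_1$ index its $s_1$ columns of largest $L_2$ norm among $j>s_0$. Pair each missed $j\in S_1$ with a distinct wrongly selected $j'$. Since $\|\widetilde F_{j'}\|_2\ge\|\widetilde F_j\|_2$, the two columns contribute at least $\|F_j\|_2^2/2$ to the squared error. More than $\delta s$ misses therefore imply $\mathcal L\ge\delta B^2\mu^2/10$. This proves part i.

For part iii, fix the support and let the $sq$ coefficient functions be $a\vartheta_{jl}g_0$, with $\vartheta_{jl}\in\{0,1\}$ and $a^2=32n^{-1-\epsilon}$. The Varshamov–Gilbert bound gives at least $2^{sq/8}$ such parameters with pairwise loss at least $a^2/8$. Their Kullback–Leibler divergences are at most $na^2sq/2=o(sq)$. Fano's inequality (Tsybakov, 2009, Chapter 2) completes the proof. ∎

## Appendix B: Proof of Theorem 2

All events below have probability tending to one, uniformly in $F$. Enlarge $S$ to size $s$ if necessary, except in Step 5.

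Put $\gamma'=\gamma+\epsilon/4$. Choose $\delta$ so that $\liminf\gamma'(1-5\delta n/n_*)>\gamma$. Since $rs=s+o(n)$, for large $n$,

$$(\ell-\delta)|I_1|\ge rs+\delta n,\qquad(\ell-\delta)|I_2|\ge n_*-4\delta n.\tag{B.1}$$

For a matrix function $G$, let $G[I]$ be the matrix with columns $G(T_i)X_i$, $i\in I$. If $G=\sum_\nu G^\nu h_\nu$ and each $G^\nu$ is supported on the columns $S'$, then

$$\|G[I]\|\le\|X_{I,S'}\|_{op}\sum_\nu\|G^\nu\|\,\|h_\nu\|_\infty.\tag{B.2}$$

**Lemma B.1.** *There is $\eta>0$ such that, with probability tending to one, the following holds for $a=1,2$. For every $\beta'\in\mathcal B$ and every vector or matrix function $G=\sum_\nu G^\nu\beta'_\nu$, at least $(\ell-\delta)|I_a|$ subjects in $I_a$ satisfy $\|G(T_i)\|\ge\eta\|G\|_2$.*

*Proof.* By Lemma 1, each $g\in\mathcal G$ has an $\eta_g>0$ such that $\{|g|>2\eta_g\}$ has measure greater than $\ell-\delta$. Cover $\mathcal G$ by finitely many supremum-norm balls with centers $g$ and radii $\eta_g$. The law of large numbers at these centers proves the claim for all elements of $\mathcal G$.

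In general, some unit element $e$ of the span of the $G^\nu$ satisfies $\|\langle e,G\rangle\|_2\ge\|G\|_2/\sqrt r$. The function $\langle e,G\rangle$ is a multiple of an element of $\mathcal G$. ∎

**Lemma B.2.** *Let $U$ be a fixed space of $q\times p$ matrices of dimension at most $r$. With probability tending to one, uniformly in $U$, every $H:[0,1]\to U$ with $[H]_d<\infty$ satisfies*

$$\|H\|_2^2\le Cn^{-1}\|H[I_2]\|^2+C[H]_d^2(n^{-1}\log^2n)^{2d}.$$

*Proof.* Let $M_\nu$ be an orthonormal basis of $U$. Divide $[0,1]$ into $K=\lfloor n/\log^2n\rfloor$ equal cells. On one cell, let $e_0,\dots,e_m$ be the orthonormal Legendre polynomials, extended by zero.

The variable $e_a(T)e_{a'}(T)\langle M_\nu X,M_{\nu'}X\rangle$ has mean one if $(a,\nu)=(a',\nu')$ and mean zero otherwise. By (P2), its $k$th absolute moment is at most $k!\,C^kK^{k-1}$. Bernstein's inequality and a union bound show that, outside an event of probability $CKe^{-cn/K}$, the empirical Gram matrix of every cell has smallest eigenvalue at least $1/2$. Thus $\|H\|_2^2\le Cn^{-1}\|H[I_2]\|^2$ for piecewise polynomials of degree $m$.

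For general $H$, the piecewise Taylor polynomial has uniform error at most $C[H]_dK^{-d}$. The result follows because $\sum_{i\in I_2}\sum_\nu\|M_\nu X_i\|^2\le Cn$ with probability tending to one. ∎

*Proof of Theorem 2.*

**Step 1: a good candidate is retained.** Choose $\beta^*\in\mathcal N$ within $n^{-d}$ of $\beta$. For $a=1,2$, let $\Phi_a$ have columns $\beta^*(T_i)\otimes X_{i,S}$, $i\in I_a$. By (P3), $\|X_{I_a,S}\|_{op}$ and $\|\Phi_a\|_{op}$ are at most $C\sqrt n$.

Fix a unit vector $w\in\mathbb R^{rs}$ and condition on the index values. By Lemma B.1, (B.1) and (P1), at least $rs+\delta n$ of the independent coordinates of $\Phi_1^{\mathrm T}w$ have density at most $C$. Thus, for small $x$,

$$\mathbb P(\|\Phi_1^{\mathrm T}w\|\le2x\sqrt n)\le(Cx)^{rs+\delta n}.$$

An $(x/C)$-net of the unit sphere has at most $(C/x)^{rs}$ points. The union bound over it is at most $C^nx^{\delta n}$, which tends to zero for a small fixed $x$. Hence $\Phi_1$ has full row rank, and its pseudoinverse satisfies $\|\Phi_1^\dagger\|_{op}\le C/\sqrt n$.

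Let $D$ be the $q\times rs$ matrix of true loadings on $S$, and put $A_a=F[I_a]-D\Phi_a$. By (B.2), $\|A_a\|^2\le Csq\,n^{1-2d}$. The least squares coefficients computed from $Y^\pm$ are

$$D^\pm=Y^\pm\Phi_1^\dagger=D+(A_1+E^\pm)\Phi_1^\dagger,$$

where $E^+$ and $E^-$ are independent matrices with i.i.d. $N(0,2)$ entries. A chi-squared bound with $rsq$ degrees of freedom gives $\|D^\pm-D\|^2\le Csq(n^{-1}+n^{-2d})$. Since $\Pi D^-=D^-$,

$$\|F-\Pi F\|_2^2\le Csq(n^{-1}+n^{-2d}).\tag{B.3}$$

The projection $\Pi$ has rank at most $n$ and is independent of $E^+$ and of the validation errors $E_{I_2}$. By (P3), $\|\Pi E^+\|_{op}$ and $\|\Pi E_{I_2}\|_{op}$ are at most $C\sqrt n$. Hence $\|\Pi(D^+-D)\|_{op}\le C\tau$.

Let $F^*$ be the candidate for $(S,\beta^*)$. Then $\|F^*\|_2\le(B+o(1))\sqrt{sq}$, and

$$(F^*-\Pi F)[I_2]=\Pi(D^+-D)\Phi_2-\Pi A_2.$$

This matrix has operator norm at most $C\tau\sqrt n$ and squared Frobenius norm at most $C(sq+n\tau^2)$. Thus $F^*$ is retained when $C_0$ is large.

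**Step 2: validation error.** The logarithm of the number of candidates is $s\log(p/s)+O(n)=O(n\log n)$. The candidates do not depend on $E_{I_2}$. A Gaussian union bound therefore gives, for all candidates $F'$,

$$|\langle\Pi E_{I_2},(F'-F^*)[I_2]\rangle|\le C\sqrt{n\log n}\,\|(F'-F^*)[I_2]\|.$$

Put $\widehat\Delta=\widehat F-\Pi F$. Expanding $\|\mathrm{Res}(\widehat F)\|^2\le\|\mathrm{Res}(F^*)\|^2$, and using the retention rule, we obtain

$$\|\widehat\Delta[I_2]\|^2\le C(sq+\tau^2n\log n),\qquad\|\widehat\Delta[I_2]\|_{op}\le C\tau\sqrt n.\tag{B.4}$$

**Step 3: no candidate hides from too many subjects.** Condition on the training data, the $\xi_i$ and all index values. For a candidate $F'$, put $\Delta=F'-\Pi F$. Its values lie in a matrix space of dimension at most $2r$. Take an orthonormal basis of that space and let $k=\lceil\log^2n\rceil$. Let $P$ project onto the span of the leading $k$ left singular vectors of all the basis matrices, using all of them if there are fewer than $k$. Then

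$$\mathrm{rank}(P)\le2rk,\qquad\|(I_q-P)\Delta(t)\|_{op}\le\sqrt{2r/k}\,\|\Delta(t)\|.$$

Say that $i\in I_2$ *exposes* $F'$ if

$$\|\Delta(T_i)\|\le\max\big\{4\|\Delta(T_i)X_i\|,\ n^{\gamma'}\|P\Delta(T_i)X_i\|\big\}.\tag{B.5}$$

If $\|P\Delta(T_i)\|\ge\|\Delta(T_i)\|/2$, then $\|P\Delta(T_i)\|_{op}\ge\|\Delta(T_i)\|/(2\sqrt{2rk})$. By (P1), applied to the leading right singular vector, (B.5) fails with probability at most $C\sqrt k\,n^{-\gamma'}$. Otherwise $\|(I_q-P)\Delta(T_i)\|\ge\|\Delta(T_i)\|/2$, and (P2) bounds the failure probability by $2e^{-ck}$.

Failures are independent across subjects. The probability that some candidate has at least $n_*-5\delta n$ failures is therefore at most

$$\binom ps|\mathcal N|\,2^n\,(Cn^{-\gamma'}\log n)^{n_*-5\delta n}.$$

Its logarithm is $\{\gamma n_*-\gamma'(n_*-5\delta n)\}\log n+o(n\log n)$, which tends to $-\infty$ by the choice of $\delta$.

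**Step 4: integrated error.** The functions $\widehat F$ and $F$ have different principal functions, so their difference may be concentrated on a short interval. Lemma B.1 does not apply to it directly.

Let $U$ be the span of $\Pi D^1,\dots,\Pi D^r$. Decompose $\widehat\Delta(t)=H(t)+G(t)$, with $H(t)\in U$ and $G(t)\perp U$. Since $\Pi F(t)\in U$, the function $G$ is a linear image of $\widehat F$ alone, and Lemma B.1 does apply to $G$.

By that lemma, (B.1) and Step 3, at least $\delta n$ subjects both expose $\widehat F$ and satisfy

$$\|\widehat\Delta(T_i)\|\ge\|G(T_i)\|\ge\eta\|G\|_2.$$

Sum the squares of (B.5) over these subjects. Since $\|P\widehat\Delta[I_2]\|^2\le2rk\|\widehat\Delta[I_2]\|_{op}^2$, (B.4) gives

$$\|G\|_2^2\le C\big(sq/n+\tau^2n^{2\gamma'}\log^2n\big).\tag{B.6}$$

The function $G$ is supported on the union of $S$ and the set $S'$ of the chosen candidate. By (B.2) and the retention rule, $\|G[I_2]\|\le C\sqrt n\,\|G\|_2$. Also $[H]_d\le3BL\sqrt{sq}$, and $U$ is independent of the validation data. Lemma B.2 yields

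$$\|H\|_2^2\le C\big\{n^{-1}\|\widehat\Delta[I_2]\|^2+\|G\|_2^2+\tau^2\log^{4d}n\big\}.$$

Combining this with (B.3), (B.4) and (B.6), and dividing by $sq$, proves part i.

If $S$ is known, use only $S'=S$. There are then $e^{O(n)}$ candidates, and the argument holds with $\gamma'=\epsilon/4$.

If $\beta$ is known, use $\mathcal N=\{\beta\}$ and $\tau=1$. Then $A_1=A_2=0$, so the term $n^{-2d}$ disappears from (B.3). Lemma B.1 now applies to $\widehat\Delta$ itself, and (B.6) holds with $\widehat\Delta$ in place of $G$. This proves the last two assertions of the theorem.

**Step 5: selection.** Condition on $\widehat F$, and now write $\Delta=F-\widehat F$ and $M=sqR_n$. By part i, we may assume $\|\Delta\|_2^2\le CM$. Note that

$$M\ge\max(1,sq/n),\qquad\log p\le Cn(\log n)/s.\tag{B.7}$$

The matrix $\Theta_j=\int F_j\phi^{\mathrm T}$ is zero for $j\notin S$ and has norm at least $B\sqrt{q\rho}/2$ for $j\in S$. Put $\varrho_{ij}=\Delta(T_i)X_i-\Delta_j(T_i)X_{ij}+E_i$, which does not involve $X_{ij}$. Then

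$$\widehat\Theta_j-\Theta_j=\Big\{\frac1{|I_3|}\sum_{i\in I_3}X_{ij}^2\Delta_j(T_i)\phi(T_i)^{\mathrm T}-\int\Delta_j\phi^{\mathrm T}\Big\}+\frac1{|I_3|}\sum_{i\in I_3}X_{ij}\varrho_{ij}\phi(T_i)^{\mathrm T}.$$

The expected squared norms of the terms in braces sum over $j$ to at most $CM/n$. By Markov's inequality, all these squared norms are at most $M(\log n)/n$.

For the last term, let $V_j$ have columns $\varrho_{ij}\otimes\phi(T_i)$, $i\in I_3$. Markov's inequality also gives

$$\|\Delta[I_3]\|^2+\sum_j\sum_{i\in I_3}\|\Delta_j(T_i)X_{ij}\|^2\le nM\log n.$$

Moreover $\|E_{I_3}\|^2\le Cnq$ and $\|E_{I_3}\|_{op}^2\le C(n+q)\le CnM$. Hence, for all $j$,

$$\|V_j\|^2\le Cn(M\log n+q),\qquad\|V_j\|_{op}^2\le CnM\log n.$$

Apply (P2) to the $j$th covariate conditionally on $V_j$, and take a union bound over $j$. Every last term has norm at most $Cn^{-1}(\|V_j\|+\|V_j\|_{op}\sqrt{\log p})$. By (B.7),

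$$\max_j\|\widehat\Theta_j-\Theta_j\|^2\le CM(\log^2n)/s=CqR_n\log^2n=o(q\rho).$$

Thus $\widehat S=S$ with probability tending to one. ∎
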